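# Worst-Case Sum-Rate Gain of Linear Subchannel Mixing in Multi-Channel Cooperative Relay Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multi-channel relay beamforming, each relay only scales the signal on each subchannel. We ask how much is gained if the relays may mix their subchannels by arbitrary matrices. We consider $N$ single-antenna relays with individual average power budgets, $M$ independent fixed-power sources on orthogonal subchannels, co-located destinations, and no direct links. The benchmark is per-subchannel beamforming with a time-shared subchannel pairing common to all relays. For one relay, mixing is known to give no gain. We show that the largest sum-rate gain per subchannel, over all $M$, channels and budgets, lies between $\frac12\log N-1$ and $\frac12\log N+5$ nats. We further show that the gain is due entirely to amplified relay noise. Any mixing scheme whose amplified noise is on average $\nu$ times the receiver noise can be replaced by time-shared pairing, with no more power at any relay, at a loss of at most $\log(1+\nu)$ per subchannel. This follows from a strengthening of Hadamard's inequality for $\det(\mathbf I+\mathbf E^H\mathbf E)$.**

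***Index Terms*—Determinant inequality, linear relaying, per-relay power, relay beamforming, subchannel pairing.**

## I. Introduction

Relay beamforming over orthogonal subchannels lets a set of amplify-and-forward (AF) relays serve many users without interference. Ramezani-Kebrya, Dong, Liang, Boudreau and Casselman [1] studied its optimal design under per-relay power and signal-to-noise ratio (SNR) requirements. In their model each relay applies one weight per subchannel, so it acts on its received vector by a diagonal matrix.

A relay that already processes all subchannels could apply a full matrix instead. We call this *mixing*. Mixing is useless if each destination observes only its own subchannel, since the off-diagonal entries then add only interference and noise. The question becomes meaningful when the subchannels are received at one site, as in an uplink.

A simple form of mixing is *pairing*, in which all relays apply the same permutation to the subchannels and then beamform as in [1]. With one relay, pairing is optimal. We ask whether this remains true with several relays and, if not, how large the loss can be.

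### A. Contributions

The results concern the sum rate with independent fixed-power sources, co-located destinations and no direct links. The pairing benchmark may use time sharing.

- We prove that mixing gains at most $\frac12\log N+5$ nats per subchannel, for any number of subchannels, any channels and any per-relay budgets.
- We construct networks whose gain exceeds $\frac12\log N-1$, so the leading term is exact. In these networks, mixing with linear receivers meets SNR targets that are infeasible in [1] under every subchannel assignment and at every power.
- We prove that the gain is at most $\log(1+\nu)$, where $\nu$ is the normalized amplified noise. The main step bounds $\log\det(\mathbf I+\mathbf E^H\mathbf E)$ by the rate of a fractional matching of the entries of $\mathbf E$.

### B. Related Work

Relay beamforming with individual power constraints was solved for one subchannel in [2] and studied for several in [1], [3]. Pairing at a single relay goes back to [4]. Its optimality among all relay matrices follows from the MIMO relay solutions in [5], [6]. The closest work to ours is [7], which shows that the best unitary processing at a single fixed-gain relay is a permutation. These arguments diagonalize one relay's two hops. They do not extend to several relays, which rank the subchannels differently.

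For diamond networks with one flat subchannel, linear processing over time reduces to time-shared AF [8]. The capacity of such networks is known within $O(\log N)$ [9], [10]. Our upper bound does not follow from a capacity approximation, because with several subchannels linear relaying can be arbitrarily far from capacity. For example, one relay with first-hop SNRs $(A,A)$ and second-hop SNRs $(A^2,0)$ supports about $2\log A$ by decoding, but at most $\log(1+A)$ linearly. Relay-specific matrices are also used for diversity [11], whereas we assume full channel knowledge. To our knowledge, the worst-case gain of mixing with several relays has not been determined before.

Our construction borrows the idea of disjoint recovery sets from locally decodable and private information retrieval codes [12], [13]. The upper bound starts from the MMSE identity that underlies weighted-MMSE design [14]. The high-SNR limit of our determinant inequality is Hadamard's inequality after matrix scaling [15].

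### C. Organization and Notations

Section II gives the model. Section III determines the worst-case gain, and Section IV bounds the gain by the amplified noise. Section V gives examples, and Section VI concludes.

*Notation:* Logarithms are natural and $\jmath=\sqrt{-1}$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\mathbf e_m$ for the $m$th unit vector. Inequalities between vectors are entrywise, and those between Hermitian matrices are in the semi-definite order.

## II. System Model and Problem Formulation

### A. System Model

Source $m\in\{1,\dots,M\}$ transmits on first-hop subchannel $m$. Its channel to relay $i$ is $h_{m,i}$, which absorbs the source power, and $a_{m,i}\triangleq|h_{m,i}|^2$. The channel from relay $i$ to the destination site on second-hop subchannel $k\in\{1,\dots,M\}$ is $g_{k,i}$. Let $\mathbf H_i=\mathrm{diag}(h_{1,i},\dots,h_{M,i})$ and $\mathbf G_i=\mathrm{diag}(g_{1,i},\dots,g_{M,i})$.

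Relay $i$ applies $\mathbf W_i\in\mathbb C^{M\times M}$, and the destination site receives

$$\mathbf r=\sum_{i=1}^N\mathbf G_i\mathbf W_i(\mathbf H_i\mathbf s+\mathbf u_i)+\mathbf z. \tag{1}$$

The symbol vector $\mathbf s$ and the noises $\mathbf u_i,\mathbf z$ are independent and $\mathcal{CN}(\mathbf 0,\mathbf I)$. For a *scheme* $\mathbf W=(\mathbf W_1,\dots,\mathbf W_N)$, relay $i$ uses the power

$$P_{r,i}(\mathbf W)=\sum_{k,m}(1+a_{m,i})\,|[\mathbf W_i]_{km}|^2. \tag{2}$$

Define

$$\mathbf X_i=\mathbf G_i\mathbf W_i,\qquad \mathbf E=\sum_i\mathbf X_i\mathbf H_i,\qquad \mathbf Z=\mathbf I+\sum_i\mathbf X_i\mathbf X_i^H .$$

Omitting the factor $1/2$ for the two phases, the sum rate is

$$R(\mathbf W)=I(\mathbf s;\mathbf r)=\log\det(\mathbf I+\mathbf E^H\mathbf Z^{-1}\mathbf E). \tag{3}$$

It is at most $\sum_m\log(1+\sum_i a_{m,i})$ by data processing.

We call $\mathbf W$ a *pairing* if, for some permutation $\pi$, every $\mathbf W_i$ is supported on the entries $(\pi(m),m)$. The sources then do not interfere, and $R(\mathbf W)=\sum_m\log(1+\mathrm{SNR}_m)$ with the SNR of [1, (7)]. The model of [1] is the case of the identity permutation.

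### B. Problem Formulation

Fix budgets $\mathbf P=[P_1,\dots,P_N]^T\succ0$. Let $R_{\rm mix}(\mathbf P)$ be the supremum of the average sum rate over time sharing of finitely many schemes, where relay $i$ has average power at most $P_i$. Define $R_{\rm pair}(\mathbf P)$ in the same way using only pairings. The source powers stay fixed during time sharing.

The gain per subchannel and its worst-case value are

$$\Delta\triangleq\frac{R_{\rm mix}(\mathbf P)-R_{\rm pair}(\mathbf P)}{M}\ge0,\qquad \Delta^*(N)\triangleq\sup_{M,\{h_{m,i}\},\{g_{k,i}\},\mathbf P}\Delta. \tag{4}$$

Our upper bounds also cover linear processing over blocks of $K$ channel uses. Such a block is a network with $KM$ subchannels and budgets $K\mathbf P$. A pairing of that network is a $K$-regular bipartite multigraph on the original subchannels. It splits into $K$ permutations, so the benchmark per subchannel is unchanged.

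## III. The Worst-Case Gain of Mixing

### A. The Dual Approach

We use two standard facts. First, if $f$ is finite, concave and nondecreasing on the nonnegative orthant and $\mathbf x\succ0$, then

$$f(\mathbf x)=\inf_{\mathbf c\succ0}\Big\{\mathbf c^T\mathbf x+\sup_{\mathbf x'\succeq0}\,[f(\mathbf x')-\mathbf c^T\mathbf x']\Big\}. \tag{5}$$

To see this, take a supergradient at $\mathbf x$, add $\epsilon$ to each of its entries, and let $\epsilon\downarrow0$.

The second is Egerváry's theorem [16]. For any real $M\times M$ matrix $[\omega_{km}]$ there are real $\alpha_k,\beta_m$ with $\alpha_k+\beta_m\ge\omega_{km}$ and $\sum_k\alpha_k+\sum_m\beta_m=\max_\pi\sum_m\omega_{\pi(m)m}$.

For power prices $\boldsymbol\lambda\succ0$, let $V(\boldsymbol\lambda)$ be the supremum of $R(\mathbf W)-\sum_i\lambda_iP_{r,i}(\mathbf W)$ over pairings. Define

$$d_{kmi}\triangleq\frac{\lambda_i(1+a_{m,i})}{|g_{k,i}|^2},\qquad S_{km}\triangleq\sum_{i=1}^N\frac{a_{m,i}}{1+d_{kmi}}. \tag{6}$$

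If $g_{k,i}=0$, we set $d_{kmi}=\infty$ and use the convention $\infty\cdot0=0$.

*Lemma 1:* We have $R_{\rm pair}(\mathbf P)=\inf_{\boldsymbol\lambda\succ0}[\boldsymbol\lambda^T\mathbf P+V(\boldsymbol\lambda)]$, and

$$V(\boldsymbol\lambda)\ge\max_\pi\sum_m\log(1+S_{\pi(m)m})-M. \tag{7}$$

*Proof:* Time sharing makes $R_{\rm pair}$ concave, so (5) gives the first claim. For the second, fix $\pi$ and consider $k=\pi(m)$ with $S_{km}>0$. Choose $x_i=g_{k,i}[\mathbf W_i]_{km}$ proportional to $h_{m,i}^*/(1+d_{kmi})$, scaled so that the priced power $\sum_id_{kmi}|x_i|^2$ equals one. Then

$$\mathrm{SNR}_m=\frac{|\sum_ih_{m,i}x_i|^2}{\sum_i(1+d_{kmi})|x_i|^2}=S_{km}.$$

When $S_{km}=0$, use zero weights. ∎

### B. The Upper Bound

*Proposition 1:* For all $M$, $N$, channels and budgets,

$$\Delta\le\min\Big\{\log(N+1)+1,\ \tfrac12\log N+5\Big\}. \tag{8}$$

*Proof:* See Appendix A.

The factor $\frac12$ has an informal explanation. To improve on every pairing by a factor $L$, a source must average the noise of $L$ relays that no single outgoing subchannel brings together. Each of these relays reaches about a fraction $1/L$ of the outgoing subchannels. It can then serve only a fraction $1/L$ of the sources, so about $L^2$ relays are needed.

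### C. Networks with a Matching Gain

Fix an integer $n\ge2$ and $a,b>0$. Index both the sources and the outgoing subchannels by $\mathbb Z_1\times\mathbb Z_2\times\dots\times\mathbb Z_n$, so that $M=n!$. For a source $m=(m_1,\dots,m_n)$, let $L(m)$ be the largest $l$ with $m_l=0$. For each $l$, the fraction of sources with $L(m)=l$ is

$$\frac1l\prod_{l'=l+1}^n\Big(1-\frac1{l'}\Big)=\frac1n .$$

Index the relays by pairs $(l,c)$ with $1\le l\le n$ and $c\in\mathbb Z_l$, so that $N=n(n+1)/2$. The channels are

$$h_{m,(l,c)}=\sqrt a\;\mathbb 1\{L(m)=l\},\qquad g_{k,(l,c)}=\sqrt b\;\mathbb 1\{k_l=c\}. \tag{9}$$

*Proposition 2:* In the network (9), every pairing has $\mathrm{SNR}_m<a$ for all $m$, at any power. For every $t>1$, there is a scheme with relay powers proportional to $1/b$ whose discrete Fourier transform (DFT) outputs are free of interference and satisfy

$$\mathrm{SNR}_m\ge(1-t^{-2})\,L(m)\,a\quad\text{for all }m. \tag{10}$$

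*Proof:* See Appendix B.

Thus a single target $\gamma_m\ge a$ makes the problem of [1] infeasible under every assignment. Mixing meets all targets $\gamma_m<L(m)a$ simultaneously with finite power. This is best possible, since $L(m)a=\sum_ia_{m,i}$ is the SNR of a receiver that sees all relay inputs.

*Corollary 1:* For every $N\ge1$,

$$\tfrac12\log N-1<\Delta^*(N)\le\tfrac12\log N+5. \tag{11}$$

*Proof:* The upper bound is Proposition 1. The lower bound is trivial for $N\le2$. Otherwise, take the largest $n$ with $n(n+1)/2\le N$ and give the remaining relays zero channels. Choose $b$ large enough to meet the budgets.

The symbols are independent, so $R(\mathbf W)\ge\sum_m\log(1+\mathrm{SNR}_m)$ for the SNRs in (10). Also $R_{\rm pair}\le M\log(1+a)$. Letting $a,t\to\infty$ gives

$$\Delta^*(N)\ge\frac1n\log n!>\log(n+1)-1.$$

Finally, $N<(n+1)(n+2)/2\le(n+1)^2$. ∎

The exact zeros in (9) are not needed. Each $V(\boldsymbol\lambda)$ is continuous in the channels, so $R_{\rm pair}$ is upper semicontinuous by Lemma 1. The rate and powers of a fixed scheme are continuous. Hence any strict lower bound on $\Delta$ holds on an open set of channels.

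## IV. Pairing Under Weak Amplified Noise

The gain in Section III-C comes from averaging relay noise. We now show that there is no other source of gain. The key is the following inequality.

*Lemma 2:* For every $\mathbf E\in\mathbb C^{M\times M}$,

$$\log\det(\mathbf I+\mathbf E^H\mathbf E)\le\max_{\boldsymbol\Theta}\sum_{k,m}\theta_{km}\log\Big(1+\frac{|E_{km}|^2}{\theta_{km}}\Big). \tag{12}$$

The maximum is over doubly stochastic matrices $\boldsymbol\Theta=[\theta_{km}]$, and terms with $\theta_{km}=0$ are zero.

*Proof:* See Appendix C.

By Jensen's inequality, the right side of (12) is at most each of the Hadamard bounds $\sum_k\log(1+\sum_m|E_{km}|^2)$ and $\sum_m\log(1+\sum_k|E_{km}|^2)$. Equality holds in (12) for weighted permutation matrices and for multiples of unitary matrices.

Let $\nu(\mathbf W)\triangleq\frac1M\sum_i\|\mathbf X_i\|_F^2$. This is the amplified noise power per subchannel, relative to the receiver noise.

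*Proposition 3:* For every scheme $\mathbf W$, there is a time sharing of pairings that uses average power at most $P_{r,i}(\mathbf W)$ at each relay $i$ and has sum rate at least

$$R(\mathbf W)-M\log\big(1+\nu(\mathbf W)\big). \tag{13}$$

*Proof:* Let $\boldsymbol\Theta$ attain the maximum in (12). By Birkhoff's theorem [16], $\boldsymbol\Theta$ is a convex combination of permutation matrices. Time-share these permutations. Whenever $m$ is paired with $k$, let relay $i$ use the weight $[\mathbf W_i]_{km}/\sqrt{\theta_{km}}$. By (2), no average power increases.

Put $\nu_{km}=\sum_i|[\mathbf X_i]_{km}|^2$. Summing over $\theta_{km}>0$, the resulting rate is

$$\sum\theta_{km}\log\Big(1+\frac{|E_{km}|^2/\theta_{km}}{1+\nu_{km}/\theta_{km}}\Big)\ge\sum\theta_{km}\log\Big(1+\frac{|E_{km}|^2}{\theta_{km}}\Big)-\sum\theta_{km}\log\Big(1+\frac{\nu_{km}}{\theta_{km}}\Big).$$

The first sum on the right is at least $R(\mathbf W)$, by Lemma 2 and $\mathbf Z\succeq\mathbf I$. The second is at most $M\log(1+\nu(\mathbf W))$, by Jensen's inequality. ∎

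*Corollary 2:* For all channels and budgets,

$$\Delta\le\log\Big(1+\frac1M\sum_{i=1}^NP_i\max_{k,m}\frac{|g_{k,i}|^2}{1+a_{m,i}}\Big). \tag{14}$$

*Proof:* By (2), $\|\mathbf X_i\|_F^2\le P_{r,i}(\mathbf W)\max_{k,m}|g_{k,i}|^2/(1+a_{m,i})$. Apply Proposition 3 to each time-shared scheme and use the concavity of the logarithm. ∎

In particular, $\Delta\to0$ when all first-hop SNRs grow while the second hop and the budgets stay fixed.

Time sharing cannot be dropped from Proposition 3. Take $M^2$ relays with budget $P$, where relay $(k,m)$ hears only source $m$, with SNR $a$, and reaches only subchannel $k$, with unit gain. A single pairing has rate at most $M\log(1+P)$. Full-power weights with DFT phases approach $M\log(1+MP)$ as $a\to\infty$, while $\nu\to0$.

## V. Examples

### A. Effect of the Number of Relays

The smallest network (9) has two sources and three relays. Two relays hear the first source, and each reaches a different outgoing subchannel. The third relay hears the second source and sends it, strongly amplified, on both subchannels with opposite signs.

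The sum of the two outputs cancels the third relay and combines the first two. The difference is dominated by the third relay. For $t=10$, formula (B.1) gives the SNRs $1.980a$ and $0.995a$, whereas pairing keeps both below $a$.

The table lists the limiting gain $\frac1n\log n!$ for small $n$.

| $n$ | $N$ | $M$ | Gain per subchannel (nats) | Geometric-mean SNR gain (dB) |
|---|---|---|---|---|
| 2 | 3 | 2 | 0.35 | 1.5 |
| 3 | 6 | 6 | 0.60 | 2.6 |
| 4 | 10 | 24 | 0.79 | 3.5 |
| 6 | 21 | 720 | 1.10 | 4.8 |

### B. Effect of the Number of Subchannels

A logarithmic gain does not require $n!$ subchannels. Take $d$-fold Kronecker products of the channel patterns, relay matrices and DFT of the three-relay network. This gives $M=2^d$ and $N=3^d$.

Exactly one relay still links each source to each outgoing subchannel, so pairing keeps every SNR below $a$. The signal matrix and the amplified-noise covariance are Kronecker powers, so the factors $L(m)$ multiply as $t\to\infty$. The gain per subchannel therefore approaches $\frac d2\log2=\frac12\log M$.

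### C. Rayleigh Fading

Suppose both hops have i.i.d. $\mathcal{CN}(0,1)$ fading and $P_i=cM/N^2$. This is the power scale for fixed SNR targets. Indeed, by the law of large numbers, co-phasing with equal powers gives each source an SNR that converges to a constant multiple of $c$ as $N\to\infty$.

Since $\mathbb E\max_k|g_{k,i}|^2\le1+\log M$, Corollary 2 gives $\mathbb E\,\Delta\le c(1+\log M)/N$. In this regime, which corresponds to the vanishing amplified noise observed in [1, Fig. 4], the gain of mixing tends to zero.

## VI. Conclusions

For independent fixed-power sources, co-located destinations and no direct links, the worst-case sum-rate gain of linear mixing over time-shared pairing is $\frac12\log N+O(1)$ per subchannel. The gain is caused by amplified relay noise and vanishes with it. We have not determined the best additive constant in (11). Our upper bounds do not address individual rates or source precoding.

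## Appendix A: Proof of Proposition 1

Fix $\boldsymbol\lambda\succ0$ and a scheme $\mathbf W$, and put $T=\sum_i\lambda_iP_{r,i}(\mathbf W)$. By Lemma 1 and averaging over time-shared schemes, it suffices to show

$$R(\mathbf W)-T\le V(\boldsymbol\lambda)+M\delta$$

for each of the two values $\delta$ in (8). Let $\mathbf x_{m,i}=\mathbf X_i\mathbf e_m$, with entries $x_{kmi}$. By (2), $\sum_{k,m,i}d_{kmi}|x_{kmi}|^2\le T$.

*1) Scaling.* Apply Egerváry's theorem to $\log(1+S_{km})$ and use (7). This gives $\rho_k,\mu_m>0$ with

$$\rho_k(1+S_{km})\le\mu_m\quad\text{for all }k,m, \tag{A.1}$$

$$\sum_m\log\mu_m-\sum_k\log\rho_k\le V(\boldsymbol\lambda)+M. \tag{A.2}$$

Relabel the outgoing subchannels so that $\rho_1\le\dots\le\rho_M$. Let $\mathbf D_\rho$ and $\mathbf D_\mu$ be the corresponding diagonal matrices.

*2) Factorization.* Let $\boldsymbol\Omega=\mathbf I+\mathbf E^H\mathbf Z^{-1}\mathbf E$. For a unitary $\mathbf U$, define

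$$\mathbf F=\mathbf U\boldsymbol\Omega^{1/2},\qquad\mathbf B=\mathbf U\boldsymbol\Omega^{-1/2},\qquad\mathbf A=\mathbf B\mathbf E^H\mathbf Z^{-1}.$$

By the QR decomposition, we may choose $\mathbf U$ so that $\mathbf A$ is upper triangular. Direct calculation gives $\mathbf F=\mathbf B+\mathbf A\mathbf E$ and $\mathbf B\mathbf B^H+\mathbf A\mathbf Z\mathbf A^H=\mathbf I$. Hence $\mathbf A$ is a contraction, and

$$\|\mathbf B\|_F^2+Y^2\le M,\qquad\text{where }Y^2\triangleq\sum_{m,i}\|\mathbf A\mathbf x_{m,i}\|^2. \tag{A.3}$$

Moreover, every diagonal $\boldsymbol\Lambda$ with nonnegative nondecreasing entries satisfies

$$\mathbf A^H\boldsymbol\Lambda\mathbf A\preceq\boldsymbol\Lambda. \tag{A.4}$$

Indeed, $\boldsymbol\Lambda$ is a nonnegative combination of projections $\boldsymbol\Pi$ onto trailing coordinates, and each of these satisfies $\boldsymbol\Pi\mathbf A=\boldsymbol\Pi\mathbf A\boldsymbol\Pi$.

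Let $\tilde{\mathbf F}=\mathbf D_\rho^{1/2}\mathbf F\mathbf D_\mu^{-1/2}$. Its $m$th column is

$$\mu_m^{-1/2}\mathbf D_\rho^{1/2}\Big(\mathbf B\mathbf e_m+\sum_ih_{m,i}\mathbf A\mathbf x_{m,i}\Big). \tag{A.5}$$

Suppose that

$$\|\tilde{\mathbf F}\|_*^2\le CM(M+T). \tag{A.6}$$

The arithmetic-geometric mean inequality for the singular values then gives

$$\log|\det\tilde{\mathbf F}|^2\le M\log C+M\log(1+T/M)\le M\log C+T.$$

Since $R(\mathbf W)=\log|\det\mathbf F|^2$, (A.2) shows that $\delta=1+\log C$ is admissible.

*3) The first bound.* For $a_{m,i}>0$, put $\eta=\mu_m/a_{m,i}$. By (A.1), $(\rho_k-\eta)_+\le\eta\,d_{kmi}$. Applying (A.4) to $(\mathbf D_\rho-\eta\mathbf I)_+$ gives

$$\|\mathbf D_\rho^{1/2}\mathbf A\mathbf x_{m,i}\|^2\le\eta\Big(\|\mathbf A\mathbf x_{m,i}\|^2+\sum_kd_{kmi}|x_{kmi}|^2\Big).$$

Also $\rho_k\le\mu_m$. Apply the Cauchy–Schwarz inequality to the $N+1$ terms of (A.5) and use (A.3). This yields $\|\tilde{\mathbf F}\|_F^2\le(N+1)(M+T)$, so (A.6) holds with $C=N+1$.

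*4) Splitting the links.* For the second bound, round each $\rho_k$ down to an integer power of 2 and redefine $\tilde{\mathbf F}$ accordingly. This preserves (A.1) and the ordering, and adds at most $M\log2$ to (A.2). Since $1+\log44<5$, it suffices to prove (A.6) with $C=22\sqrt N$.

Define

$$\mathcal R_{m,i}=\{k:d_{kmi}<1\}=\{k:|g_{k,i}|^2>\lambda_i(1+a_{m,i})\}.$$

For fixed $i$, these sets are nested as $m$ varies. From (6) and (A.1),

$$\sum_{i:\,k\in\mathcal R_{m,i}}a_{m,i}\le\frac{2\mu_m}{\rho_k},\qquad\sum_{i:\,k\notin\mathcal R_{m,i}}\frac{a_{m,i}}{d_{kmi}}\le\frac{2\mu_m}{\rho_k}. \tag{A.7}$$

Write $\mathbf x_{m,i}=\mathbf x'_{m,i}+\mathbf x''_{m,i}$, with $\mathbf x''_{m,i}$ supported on $\mathcal R_{m,i}$ and $\mathbf x'_{m,i}$ on its complement. Split (A.5) as $\tilde{\mathbf F}=\mathbf F_0+\mathbf F_1+\mathbf F_2$, where the three terms contain $\mathbf B$, the $\mathbf x'_{m,i}$ and the $\mathbf x''_{m,i}$, respectively.

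Since $\rho_k\le\mu_m$, we have $\|\mathbf F_0\|_F\le\|\mathbf B\|_F$. By (A.4), the Cauchy–Schwarz inequality and (A.7),

$$\|\mathbf F_1\|_F^2\le\sum_{k,m}\frac{\rho_k}{\mu_m}\Big|\sum_ih_{m,i}x'_{kmi}\Big|^2\le2T.$$

Put $\mathbf v_{m,i}=\mathbf A\mathbf x''_{m,i}$ and $\mathcal E=\sum_{m,i}\|\mathbf v_{m,i}\|^2$. Since $d_{kmi}\ge1$ on the support of $\mathbf x'_{m,i}$, we have $\sum_{m,i}\|\mathbf A\mathbf x'_{m,i}\|^2\le T$. The triangle inequality gives $\sqrt{\mathcal E}\le Y+\sqrt T$.

*5) The nuclear norm of $\mathbf F_2$.* Fix an integer $q$ such that $M_q\triangleq|\{k:\rho_k=2^q\}|$ is positive, and let $\boldsymbol\Pi_q$ project onto those coordinates. Define

$$\mathcal K_q=\{k:\rho_k\ge2^q\},\qquad\tilde M_q=\sum_{k\in\mathcal K_q}\frac{2^q}{\rho_k},\qquad\mathcal E_q=\sum_{m,i}\|\boldsymbol\Pi_q\mathbf v_{m,i}\|^2.$$

Then $\sum_qM_q=M$, $\sum_q\tilde M_q\le2M$ and $\sum_q\mathcal E_q=\mathcal E$.

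Put $n_{m,i}=|\mathcal R_{m,i}\cap\mathcal K_q|$ and $\xi_{m,i}=2^qa_{m,i}/\mu_m$. The $m$th column of $\boldsymbol\Pi_q\mathbf F_2$ is a linear combination of the vectors $\boldsymbol\Pi_q\mathbf v_{m,i}$, with coefficients of squared modulus $\xi_{m,i}$. Triangularity gives $\boldsymbol\Pi_q\mathbf A\mathbf e_k=\mathbf 0$ for $k\notin\mathcal K_q$, so

$$\boldsymbol\Pi_q\mathbf v_{m,i}\in\mathrm{span}\{\boldsymbol\Pi_q\mathbf A\mathbf e_k:\ k\in\mathcal R_{m,i}\cap\mathcal K_q\}. \tag{A.8}$$

In particular, this vector is zero if $n_{m,i}=0$. The first inequality in (A.7), used for $k\in\mathcal K_q$, gives

$$\xi_{m,i}\le2\ \text{ if }n_{m,i}\ge1,\qquad\sum_i\xi_{m,i}\,n_{m,i}\le2\tilde M_q. \tag{A.9}$$

Let $\tau=(M_q\tilde M_q/N)^{1/2}$. Call $(m,i)$ *light* if $n_{m,i}\le\tau$, and *heavy* otherwise. Split $\mathcal E_q=\mathcal E_q^{\rm L}+\mathcal E_q^{\rm H}$ accordingly. We bound the two parts using $\|\cdot\|_*\le\sqrt{\mathrm{rank}}\,\|\cdot\|_F$.

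- By nesting and (A.8), the light terms of any one relay form a matrix of rank at most $\tau$. Their coefficients have squared modulus at most 2. Summing over the relays with the Cauchy–Schwarz inequality, the light terms have nuclear norm at most $(2\tau N\mathcal E_q^{\rm L})^{1/2}$.
- For each $m$, (A.9) shows that the heavy $\xi_{m,i}$ sum to at most $2\tilde M_q/\tau$. The heavy terms therefore form a matrix of rank at most $M_q$ and squared Frobenius norm at most $2\tilde M_q\mathcal E_q^{\rm H}/\tau$. Its nuclear norm is at most $(2\tau N\mathcal E_q^{\rm H})^{1/2}$.

Hence $\|\boldsymbol\Pi_q\mathbf F_2\|_*\le2(NM_q\tilde M_q)^{1/4}\mathcal E_q^{1/2}$. Sum over $q$ and use $\sum_q(M_q\tilde M_q)^{1/2}\le\sqrt2M$ to obtain

$$\|\mathbf F_2\|_*\le\kappa\sqrt{M\mathcal E},\qquad\kappa\triangleq2^{5/4}N^{1/4}.$$

Combining the three parts gives

$$\|\tilde{\mathbf F}\|_*\le\sqrt M\big(\|\mathbf B\|_F+\kappa Y+(\kappa+\sqrt2)\sqrt T\big).$$

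By (A.3) and the Cauchy–Schwarz inequality, (A.6) holds with $C=1+\kappa^2+(\kappa+\sqrt2)^2\le22\sqrt N$. ∎

## Appendix B: Proof of Proposition 2

Only relay $(L(m),k_{L(m)})$ both hears source $m$ and reaches subchannel $k$. Other relays can only add noise. Under a pairing, the SNR is therefore below that relay's input SNR $a$.

For the mixing scheme, let $\chi_m(k)=\exp(2\pi\jmath\sum_lm_lk_l/l)$ and $t_l=t^{\,n+1-l}$. Set

$$[\mathbf W_{(l,c)}]_{km}=b^{-1/2}\,t_l\,\chi_m(k)\,\mathbb 1\{L(m)=l,\ k_l=c\}.$$

The relay powers are proportional to $1/b$. Writing $u_{m,(l,c)}$ for the noise of relay $(l,c)$ on subchannel $m$, we have

$$r_k=\sum_{m'}t_{L(m')}\,\chi_{m'}(k)\big(\sqrt a\,s_{m'}+u_{m',(L(m'),\,k_{L(m')})}\big)+z_k .$$

The receiver forms $\hat r_m=\frac1M\sum_k\chi_m(k)^*r_k$. By orthogonality of the characters, the signal part of $\hat r_m$ is exactly $t_{L(m)}\sqrt a\,s_m$. The receiver noise contributes variance $1/M$.

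Consider a source $m'$ with $L(m')=l$. Each of its $l$ relay noises enters $\hat r_m$ with a coefficient of modulus $t_l/l$ if $m'$ and $m$ agree outside coordinate $l$. Otherwise the coefficient is zero. Such an $m'$ therefore contributes variance $t_l^2/l$.

For $l<L(m)$ there is no such $m'$, because it would have a zero in coordinate $L(m)>l$. For each $l\ge L(m)$ there is exactly one, obtained by setting coordinate $l$ of $m$ to zero. Thus, with $L=L(m)$,

$$\mathrm{SNR}_m=a\Big(\sum_{l=L}^n\frac{t^{-2(l-L)}}{l}+\frac{t^{-2(n+1-L)}}{M}\Big)^{-1}. \tag{B.1}$$

Since $l\ge L$ and $M\ge L$, the bracket is at most $1/(L(1-t^{-2}))$. This proves (10). ∎

## Appendix C: Proof of Lemma 2

*1) Dual form.* For $c>0$, let $\phi(c)=\max_{x\ge0}[\log(1+x)-cx]$. Thus $\phi(c)=c-1-\log c$ on $(0,1]$, and $\phi(c)=0$ for $c\ge1$.

The right side of (12) is a continuous, concave and nondecreasing function of the variables $x_{km}=|E_{km}|^2$. For this function and prices $c_{km}>0$, the inner supremum in (5) equals

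$$\max_{\boldsymbol\Theta}\sum_{k,m}\theta_{km}\phi(c_{km})=\max_\pi\sum_m\phi(c_{\pi(m)m})\triangleq\Phi,$$

by Birkhoff's theorem. By (5), and by continuity when $\mathbf E$ has zero entries, it suffices to prove

$$\log\det(\mathbf I+\mathbf E^H\mathbf E)-\sum_{k,m}c_{km}|E_{km}|^2\le\Phi\quad\text{for all }\mathbf E. \tag{C.1}$$

Egerváry's theorem gives $\alpha_k+\beta_m\ge\phi(c_{km})\ge0$ with $\sum_k\alpha_k+\sum_m\beta_m=\Phi$. Let $\psi:[0,\infty)\to(0,1]$ be the inverse of $\phi$ on $(0,1]$. It is decreasing and satisfies

$$\psi'(w)=-\frac{\psi(w)}{1-\psi(w)}\quad(w>0),\qquad\psi(w)=e^{\psi(w)-1-w}\ge e^{-1-w}.$$

For $t\ge0$, put $c_{km}(t)=\psi(\alpha_k+\beta_m+t)$. Let $J(\mathbf E,t)$ be the left side of (C.1) with these prices, and let $U(t)=\max_{\mathbf E}J(\mathbf E,t)$. The prices are positive and continuous in $t$, so the maximum exists and $U$ is continuous. Since $c_{km}\ge c_{km}(0)$, it is enough to show that $U(0)\le\Phi$.

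*2) Growth of $U$.* Fix $t>0$, so that every $c_{km}(t)<1$. Let $\mathbf E=\sum_{j=1}^M\sigma_j\mathbf p_j\mathbf q_j^H$ be a full singular value decomposition of a maximizer.

For real $\delta_j$, put $\mathbf D=\sum_j\delta_j\mathbf p_j\mathbf q_j^H$. The matrices $\mathbf E\pm\jmath\epsilon\mathbf D$ have squared singular values $\sigma_j^2+\epsilon^2\delta_j^2$. Add the two inequalities $J(\mathbf E\pm\jmath\epsilon\mathbf D,t)\le J(\mathbf E,t)$, divide by $2\epsilon^2$, and let $\epsilon\to0$. This gives

$$\sum_{k,m}c_{km}(t)|D_{km}|^2\ge\sum_j\frac{\delta_j^2}{1+\sigma_j^2}.$$

Since $\|\mathbf D\|_F^2=\sum_j\delta_j^2$, this is equivalent to

$$\sum_{k,m}(1-c_{km}(t))|D_{km}|^2\le\sum_j\frac{\sigma_j^2\delta_j^2}{1+\sigma_j^2}. \tag{C.2}$$

The left side is positive for $\mathbf D\ne\mathbf 0$, so every $\sigma_j$ is positive. Choose $\delta_j=(1+\sigma_j^2)/\sigma_j$. Completing the square in each entry and using (C.2),

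$$\sum_{k,m}\frac{|E_{km}|^2}{1-c_{km}(t)}\ge2\sum_j\sigma_j\delta_j-\sum_{k,m}(1-c_{km}(t))|D_{km}|^2\ge M+\|\mathbf E\|_F^2 .$$

Therefore

$$\frac{\partial J}{\partial t}(\mathbf E,t)=\sum_{k,m}\frac{c_{km}(t)}{1-c_{km}(t)}|E_{km}|^2\ge M.$$

Since $U(t+\epsilon)\ge J(\mathbf E,t+\epsilon)$, the lower right Dini derivative of $U$ is at least $M$ at every $t>0$. By continuity,

$$U(0)\le U(t)-Mt. \tag{C.3}$$

*3) Large $t$.* For any $\mathbf E$, put $\tilde E_{km}=e^{-(t+\alpha_k+\beta_m)/2}E_{km}$. Then $\sum_{k,m}c_{km}(t)|E_{km}|^2\ge\|\tilde{\mathbf E}\|_F^2/e$.

Let $\mathcal I$ and $\mathcal J$ be row and column sets of equal size. The remaining rows and columns can be paired, and $\alpha_k+\beta_m\ge0$. Hence $\sum_{k\in\mathcal I}\alpha_k+\sum_{m\in\mathcal J}\beta_m\le\Phi$. The Cauchy–Binet expansion now gives

$$\det(\mathbf I+\mathbf E^H\mathbf E)=\sum_{|\mathcal I|=|\mathcal J|}|\det\mathbf E_{\mathcal I\mathcal J}|^2\le e^{\Phi}\sum_{|\mathcal I|=|\mathcal J|}e^{|\mathcal I|t}|\det\tilde{\mathbf E}_{\mathcal I\mathcal J}|^2=e^{\Phi+Mt}\det(e^{-t}\mathbf I+\tilde{\mathbf E}^H\tilde{\mathbf E}).$$

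Apply $\log w\le w/e$ to each eigenvalue of the last matrix. This yields $U(t)\le\Phi+Mt+Me^{-t-1}$. Substituting into (C.3) and letting $t\to\infty$ gives $U(0)\le\Phi$. ∎

## References

[1] A. Ramezani-Kebrya, M. Dong, B. Liang, G. Boudreau, and R. Casselman, "Per-relay power minimization for multi-user multi-channel cooperative relay beamforming," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[2] Y. Jing and H. Jafarkhani, "Network beamforming using relays with perfect channel information," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] D. H. N. Nguyen and H. H. Nguyen, "Power allocation in wireless multiuser multi-relay networks with distributed beamforming," *IET Commun.*, vol. 5, 2011.

[4] A. Hottinen and T. Heikkinen, "Subchannel assignment in OFDM relay nodes," in *Proc. CISS*, 2006.

[5] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

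[6] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[7] M. Dong, M. Hajiaghayi, and B. Liang, "Optimal fixed gain linear processing for amplify-and-forward multichannel relaying," *IEEE Trans. Signal Process.*, vol. 60, 2012. See also arXiv:1003.4302.

[8] Y. Xu and Y.-H. Kim, "Linear relaying for Gaussian diamond networks," conference paper (cited from memory, not used in any proof).

[9] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian $N$-relay diamond network," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] B. Chern and A. Özgür, "Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits," arXiv:1207.5660.

[11] C. Akçaba, P. Kuppinger, and H. Bölcskei, "Distributed transmit diversity in relay networks," arXiv:0705.3677.

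[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. ACM STOC*, 2000.

[13] A. Fazeli, A. Vardy, and E. Yaakobi, "Codes for distributed PIR with low storage overhead," in *Proc. IEEE ISIT*, 2015.

[14] S. S. Christensen, R. Agarwal, E. de Carvalho, and J. M. Cioffi, "Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[15] N. Linial, A. Samorodnitsky, and A. Wigderson, "A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents," *Combinatorica*, vol. 20, 2000.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Berlin, Germany: Springer, 2003, chs. 17–18.
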